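\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\nn}{\mathsf n}
\newcommand{\K}{\mathsf K}
\newcommand{\D}{\mathsf D}
\newcommand{\Mo}{\textsc{MoMuSAM}}
\newcommand{\Ms}{\textsc{MuSAM}}
\DeclareMathOperator{\tr}{tr}

\title{A Set Point for Sharpness-Aware Muon: Momentum-Guided Perturbations Sharpen Flat Minima and Flatten Sharp Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\Mo{} is a sharpness-aware variant of Muon that perturbs the weights along the normalized momentum. It was proposed as a cheaper and steadier substitute for \Ms{}, which perturbs along the current gradient. We show that the substitution changes which minima are selected. For least-squares models with Gaussian label noise and many outputs, we derive the flow of both methods along the manifold of minimizers, in the limit of a small radius and a much smaller learning rate. To leading order, \Ms{} descends the Hessian trace. \Mo{} is instead driven by two competing terms. For a layer trained on $n$ orthonormal inputs, they balance when the Hessian trace equals
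\[
n^2\,\frac{\mu^2(1-\mu^2)}{(1+\mu+\mu^2)^2}\,\frac{\sigma^2}{\rho^2},
\]
where $\mu$ is the momentum coefficient, $\sigma$ the noise level and $\rho$ the radius. Under an alignment condition, we prove that this level attracts the iterates from both sides, so the method leaves flatter minima for sharper ones. The factor $n^2$ is caused by orthogonalization: it disappears if the momentum is only normalized.
\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \cite{foret} evaluates the gradient at a perturbed point in order to favor flat minima. Near a manifold of minimizers its effect is well understood. For a small learning rate and radius, SAM descends a fixed measure of sharpness: the top Hessian eigenvalue with full batches, and the Hessian trace with single samples \cite{wen,bartlett}. In these results the radius determines the speed of the motion but not its destination.

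Zhai, Yan and Zhang \cite{zhai} combine SAM with Muon \cite{muon}, which steps along the polar factor of a momentum matrix. Their first method, \Ms{}, uses the usual SAM perturbation. Their second, \Mo{}, saves a gradient evaluation by perturbing along the momentum. They prove equal stationarity rates for the two methods, and a better bound on the linearization error of the second. Both criteria vanish at every minimizer, so neither says which minimizer is chosen.

\Mo{} has a feature that these criteria do not capture. One buffer decides where the gradient is evaluated, and the same buffer, through orthogonalization, decides how much weight that gradient receives. The two decisions are correlated. This leads to the following question.

\begin{tcolorbox}[colback=gray!5,colframe=black!70,top=3pt,bottom=3pt]
\textbf{If one momentum buffer both probes the loss and is orthogonalized, does the optimizer keep flattening, or does it prefer a particular level of sharpness?}
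\end{tcolorbox}

We show that it can prefer a particular level, which we call its \emph{set point}. Noise that points along the momentum pushes the weights toward flatter minima. It also lengthens the momentum, so orthogonalization discounts the push. Noise in the opposite direction pushes toward sharper minima and is amplified. The resulting sharpening competes with the intended flattening, and it wins wherever the minimum is already flat. Our contributions are as follows.

\begin{itemize}
\item We derive the limiting flow of \Mo{} for smooth least-squares models with a balanced tangent kernel and $k$ outputs. We compute it in closed form, up to an error smaller than its natural scale by a factor $k^{-1/2}$ (Theorem~\ref{t:flow}).
\item For a layer trained on orthonormal inputs below a smooth frozen network, we show that the leading term switches from ascent to descent of the Frobenius norm of the Hessian at an explicit level (Theorem~\ref{t:sign}). Under an alignment condition, the sharpness of every input is driven to the same set point (Theorem~\ref{t:set}).
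\item We show that orthogonalization raises the set point by the factor $n^2$, and that \Ms{} has no such reversal (Theorem~\ref{t:musam}). In an explicit example the two methods move in opposite directions from the same minimizer.
\end{itemize}

To our knowledge, the radius-dependent sharpness levels known for SAM are stability thresholds, which involve the learning rate \cite{long,agarwala,deng}. The set point does not involve the learning rate, and we prove attraction to it from below as well as from above. Appendix~\ref{a:rel} discusses earlier work in more detail.

\section{Preliminaries}
\subsection{Problem Formulation}
Let $m\ge n$, and let $\phi:\R^{m\times n}\to\R^k$ be a $C^3$ map that lists the residuals of a model on the training set. We use the label-noise loss \cite{blanc,damian,lwa}
\[
\ell(W;\xi)=\tfrac12|\phi(W)+\sigma\xi|^2,\qquad \xi\sim N(0,I_k),
\]
with a fresh independent $\xi_t$ at every step. The points of $\Gamma=\phi^{-1}(0)$ are global minimizers of $\E\,\ell$.

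\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For linear operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $*$ denotes the adjoint. At a point $W$, put
\[
J=D\phi(W),\qquad H=J^*J,\qquad S=\tr H,\qquad G=J^*\xi,\qquad \Sigma=\E[G^\top G]/S .
\]
On $\Gamma$, the operator $H$ is the Hessian of $\E\,\ell$, and we call $S$ the sharpness. The $n\times n$ matrix $\Sigma$ has trace one. The tangent space of $\Gamma$ is $\ker J$, and $\nabla_\Gamma$ is the orthogonal projection of the gradient onto it. Let $B(e,X)=\nabla^2\langle e,\phi\rangle(W)\,X$. Let $\kappa=\kappa(W)$ be the least number such that, for all $X$ and $e$,
\begin{equation}\label{e:kappa}
\|D^2\phi[X,\cdot]\|_F\le\kappa\sqrt S\,|X|,\qquad \|B(e,\cdot)\|_F\le\kappa\sqrt S\,|e| .
\end{equation}
Thus $\kappa$ measures the relative rate of change of the Jacobian.

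\begin{assumption}[Balanced tangent kernel]\label{a:bal}
Fix $\mu\in(0,1)$, $\theta\ge0$ and $A\ge1$. There is a bounded open set $\Omega$ such that, at every $W\in\overline\Omega$, the map $J$ is onto and
\[
\|H\|\le AS/k,\qquad \Sigma\succeq I_n/A,\qquad \theta\sqrt S<A .
\]
Moreover $k\ge k_0$, where $k_0$ is a sufficiently large constant depending only on $(\mu,n,A)$.
\end{assumption}

The first inequality says that the top eigenvalue of $H$ is comparable to the mean of its nonzero eigenvalues. The second says that the gradient noise reaches all $n$ input directions. The parameter $\theta$ will be the limiting ratio of the radius to the noise level. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $(\mu,n,A)$.

\subsection{Sharpness-Aware Muon}
Let $\nn(M)=M/|M|$, with $\nn(0)=0$. Let $P(M)$ be a nearest matrix to $M$ with orthonormal columns, so that $P(M)=M(M^\top M)^{-1/2}$ at full rank. Starting from $M_0=0$, the methods of \cite{zhai} are
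\[
M_t=\mu M_{t-1}+(1-\mu)\nabla\ell(W_{t-1}+\delta_t;\xi_t),\qquad O_t=P(M_t),\qquad W_t=W_{t-1}-\eta O_t .
\]
\Mo{} takes $\delta_t=\rho\,\nn(M_{t-1})$, and \Ms{} takes $\delta_t=\rho\,\nn(\nabla\ell(W_{t-1};\xi_t))$.

\begin{definition}[Slow flow]\label{d:slow}
A Lipschitz tangent vector field $v$ on $\Gamma\cap\Omega$ is the \emph{slow flow} of a method if the following holds. For every solution $w:[0,T]\to\Gamma\cap\Omega$ of $\dot w=v(w)$, the iterates started at $W_0=w(0)$ satisfy
\[
\max_{t\le T/(\eta\rho)}|W_t-w(\eta\rho t)|\to0\quad\text{in probability}
\]
whenever $\rho\to0$ with $\rho/\sigma\to\theta$, $0<\sigma\le1$ and $0<\eta\le\rho^4$.
\end{definition}

A fixed noise level corresponds to $\theta=0$. Two constants recur below:
\begin{equation}\label{e:tau}
a_\mu=\frac{\mu(1+\mu)}{1+\mu+\mu^2},\qquad
\tau=\frac{\mu^2(1-\mu^2)}{(1+\mu+\mu^2)^2\,\theta^2}\in(0,\infty].
\end{equation}

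\section{The Drift Mechanism}
This section explains the value of $\tau$ informally; the proofs do not rely on it. Take $n=1$ and $\phi(x,y)=q(x)y$, with $y\in\R^k$ and $q>0$. At the minimizers $y=0$ we have $S=kq^2$. We measure the momentum in units of $(1-\mu)\sigma$.

\paragraph{Step 1: what the probe measures.}
Let $\gamma_t\sim N(0,1)$ be the component of $\xi_t$ along the perturbation. At step $t$, the $x$-component of the momentum receives approximately $\rho(\theta q+\gamma_t)\nabla q$. The first summand is the intended sharpness signal. The second has mean zero, so a linear update would average it away.

\paragraph{Step 2: what normalization does to it.}
The momentum has length close to $r=q\sqrt{k/(1-\mu^2)}$. The variable $\gamma_{t-j}$ changes this length at time $t$ by about $q\mu^{2j+1}\gamma_{t-j}$, and it enters the $x$-component with weight $\mu^j$. Dividing by the length therefore gives the second summand a nonzero mean.

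\paragraph{Step 3: the balance.}
Summing over $j$, the mean update of $x$ is approximately
\[
-\frac{\eta\rho\,q\nabla q}{r}\Bigl(\frac{\theta}{1-\mu}-\frac1r\cdot\frac{\mu}{1-\mu^3}\Bigr).
\]
It increases $q$ when $S<\tau$ and decreases $q$ when $S>\tau$. Table~\ref{tab} summarizes the rigorous results that follow.

\begin{table}[h]
\centering
\caption{Leading-order motion along $\Gamma$ for a layer with $n$ orthonormal inputs of equal sharpness.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Aspect & \Ms{} & \Mo{}, $W$ vectorized & \Mo{}\\
\midrule
Update direction & $P(M_t)$ & $\nn(M_t)$ & $P(M_t)$\\
Set point of $\tr H$ & none & $\tau$ & $n^2\tau$\\
At flatter minima & lowers $\tr H$ & raises $\|H\|_F$ & raises $\|H\|_F$\\
At sharper minima & lowers $\tr H$ & lowers $\|H\|_F$ & lowers $\|H\|_F$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}
We first give the flow for a general model, then locate its set point, and finally compare with \Ms{}. The proofs are in Appendix~\ref{a:proof}.

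Write $\{X,X'\}=X^\top X'+X'^\top X$, and let $\D$ be the derivative of $X\mapsto X^{-1/2}$ at $\Sigma$. Let $\xi'$ be an independent copy of $\xi$, and let $G'=J^*\xi'$. Define $F,Q\in\R^{m\times n}$ by
\begin{align}
F&=\Bigl(\tfrac14\nabla\|H\|_F^2+\tfrac12J^*\,\E D^2\phi[G,G]\Bigr)\Sigma^{-1/2},\label{e:F}\\
\langle f,Q\rangle&=\E\bigl\langle f\,\D\{G,G'\}+G\,\D\{G',f\}+G'\,\D\{G,f\},\;B(\xi',G)\bigr\rangle\quad\text{for all }f.\label{e:Q}
\end{align}
Both depend only on the model. Let $\Pi_\Sigma$ be the projection onto $\ker J$ that is orthogonal for the inner product $\langle X\Sigma^{1/2},X'\rangle$.

\begin{theorem}[Slow flow of \Mo{}]\label{t:flow}
Under Assumption~\ref{a:bal}, \Mo{} has a slow flow $v$, and
\[
v=-\frac{a_\mu}{S^2}\,\Pi_\Sigma\Bigl(\sqrt{S/\tau}\;F+Q\Bigr)+O(\kappa k^{-3/2}),
\qquad \frac{|F|+|Q|}{S^2}=O(\kappa/k).
\]
\end{theorem}

The term $F$ is the curvature signal that the perturbation is meant to collect. The term $Q$ comes from the correlation between the perturbation and the polar map.

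\paragraph{The set point.}
Call the model \emph{separable} if $\phi(W)=(\phi_1(w_1),\dots,\phi_n(w_n))$, where $w_c$ is the $c$th column of $W$. This describes a layer trained on the inputs $e_1,\dots,e_n$, such as an embedding table, below any smooth frozen network. Other orthonormal inputs reduce to this case by rotating $W$ on the right. Every model with $n=1$ is separable. Let $H_c=D\phi_c^*D\phi_c$ and $S_c=\tr H_c$, so that $S=\sum_cS_c$.

\begin{theorem}[Reversal of the drift]\label{t:sign}
Under Assumption~\ref{a:bal}, for a separable model, the $c$th column of the slow flow of \Mo{} is
\begin{equation}\label{e:sign}
v_c=\frac{a_\mu}{4\sqrt S\,S_c^{3/2}}\Bigl(1-\frac{S_c}{\sqrt{\tau S}}\Bigr)\nabla_\Gamma\|H_c\|_F^2+O(\kappa k^{-3/2}).
\end{equation}
\end{theorem}

The flow moves $\|H_c\|_F$, while its sign is decided by traces. To reach the set point, these two measures of sharpness must therefore vary together.

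\begin{theorem}[Convergence to the set point]\label{t:set}
In the setting of Theorem~\ref{t:sign}, let $\theta>0$, $s_-\le n\tau/2$ and $s_+\ge2n\tau$. Let $\mathcal K\subset\Omega$ be a compact connected component of $\{W\in\Gamma: s_-\le S_c\le s_+\text{ for all }c\}$. Suppose that, for some $\alpha>0$,
\begin{equation}\label{e:align}
\bigl\langle\nabla_\Gamma S_c,\nabla_\Gamma\|H_c\|_F^2\bigr\rangle\ \ge\ \alpha\,\frac{\kappa S^2}{k}\,|\nabla_\Gamma S_c|\ >\ 0\qquad\text{on $\mathcal K$, for all }c .
\end{equation}
There is $C_1=C_1(\mu,n,A)$ such that the following holds if $\varepsilon:=C_1/(\alpha\sqrt k)\le1/8$. There is $T_0$ such that, for every $W_0\in\mathcal K$ and $T>T_0$, with probability tending to one in the limit of Definition~\ref{d:slow},
\[
\Bigl|\sqrt{S_c(W_t)/(n\tau)}-1\Bigr|\le3\varepsilon\qquad\text{for all $c$ and all $t$ with }T_0\le\eta\rho t\le T .
\]
In particular, $S(W_t)=(1+O(\varepsilon))\,n^2\tau$ at those times.
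\end{theorem}

\begin{remark}[The radius chooses the destination]
The level $n^2\tau$ does not depend on the frozen network, the targets, the starting point in $\mathcal K$, or the learning rate. Halving the radius quadruples it. At a fixed noise level we have $\tau=\infty$, and the leading term of \eqref{e:sign} is pure ascent of each $\|H_c\|_F$.
\end{remark}

\begin{remark}[The effect of orthogonalization]
Replacing $P(M_t)$ by $\nn(M_t)$ amounts to viewing $W$ as one long column. Theorem~\ref{t:sign} with $n=1$ then places the reversal at $S=\tau$, for the same model and the same perturbation rule. With equal $S_c$, the polar map rescales each column by that column's own length, to leading order. The relative change of this length is $n$ times as sensitive to that column's noise. This multiplies the sharpening term by $n$ relative to the flattening term, and hence the set point by $n^2$.
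\end{remark}

\begin{theorem}[Slow flow of \Ms{}]\label{t:musam}
Under Assumption~\ref{a:bal}, \Ms{} has a slow flow, equal to
\[
-\frac1{2S}\sqrt{\frac{1+\mu}{1-\mu}}\;\Pi_\Sigma\bigl(\nabla S\,\Sigma^{-1/2}\bigr)+O(\kappa k^{-1/2}).
\]
For a separable model, the $c$th column of the leading term is $-\sqrt{\frac{1+\mu}{1-\mu}}\,\nabla_\Gamma S_c/(2\sqrt{SS_c})$.
\end{theorem}

The leading term is a Riemannian gradient descent of the trace and does not depend on $\theta$. It is the Muon counterpart of known results for stochastic SAM \cite{wen,compagnoni}.

\begin{remark}[Scope]
These results concern a learning rate far below the radius, fixed momentum, exact polar factors, and $k$ large compared with $n$. They do not cover the schedule $\eta=\rho$ of \cite{zhai}, under which the fluctuations caused by the learning rate also matter. They therefore do not conflict with the flattening measured there.
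\end{remark}

\section{An Explicit Example}
We verify the hypotheses for a gated unit. Let $w_c=(x_c,y_c)\in\R\times\R^p$ and $\phi_c(w_c)=x_cy_c-z_c$, where the targets $z_c$ are unit vectors. Then $k=np$. On $\Gamma$ we have $y_c=z_c/x_c$ and $D\phi_cD\phi_c^*=x_c^2I+y_cy_c^\top$, so
\[
S_c=px_c^2+x_c^{-2},\qquad \|H_c\|_F^2=px_c^4+2+x_c^{-4},\qquad \|H_c\|=x_c^2+x_c^{-2}.
\]
The flattest minimizers have $S_c=2\sqrt p$.

Choose $\theta$ so that $n\tau=p$, and fix $\Lambda\ge2$. Let $\mathcal K$ be the component of $\{p/\Lambda\le S_c\le\Lambda p\text{ for all }c\}$ on which every $x_c>p^{-1/4}$. As $p\to\infty$, all $x_c$ are of order one on $\mathcal K$. Hence Assumption~\ref{a:bal} holds near $\mathcal K$ with $A=A(n,\Lambda)$. For $p\ge2$ we have $\kappa\sqrt S=\sqrt p$, so $\kappa$ is of order one and $\kappa S^2/k$ is of order $p$. Along the curve $\{\phi_c=0\}$, oriented by $x_c$, the arc-length derivatives of $S_c$ and $\|H_c\|_F^2$ are positive and of order $p$. Thus \eqref{e:align} holds with $\alpha=\alpha(n,\Lambda)$.

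By Theorem~\ref{t:set}, \Mo{} reaches $S_c=p\,(1+O(p^{-1/2}))$ from every point of $\mathcal K$. This is about $\sqrt p/2$ times the smallest available value. From $S_c=p/\Lambda$ it multiplies the sharpness by about $\Lambda$, which can be any fixed factor. By Theorem~\ref{t:musam}, for large $p$ the slow flow of \Ms{} strictly decreases every $S_c$ throughout $\mathcal K$.

\section{Conclusion}
Reusing Muon's momentum as a sharpness probe couples the probe to the orthogonalization. In the regime studied here, this coupling turns sharpness minimization into sharpness regulation, with a set point determined by the radius, the noise level, the momentum coefficient and the number of columns. It remains open how the set point changes when the learning rate is comparable to the radius, and when the layer is nearly square.

\appendix
\section{Related Works}\label{a:rel}
\paragraph{Sharpness-aware optimization.}
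Perturbations built from averaged gradients appear in Momentum-SAM \cite{msam}, which uses the opposite sign, and in VASSO \cite{vasso}. Other combinations of SAM with Muon are studied in \cite{zhong,soma}. The closest earlier result is that of Wen, Ma and Li \cite{wen}, whose flows for SAM descend functionals that do not depend on the radius. Theorem~\ref{t:set} rules out such a description of \Mo{}, since changing $\rho/\sigma$ reverses the motion at a given minimizer. The levels in \cite{long,agarwala,deng} mark the onset of instability at a finite learning rate, whereas the dynamics here are stable on both sides of the set point.

\paragraph{Noise-induced drift and orthogonalization.}
The reduction to a flow on the minimizers follows the viewpoint of \cite{katz,lwa}, and preconditioned projections appear in \cite{adam}. The approximately linear mean response of Muon near a noisy optimum is studied in \cite{xie,chen}; our operator $\K$ below is a response of this kind. It is known that sign-type updates can be biased under asymmetric noise \cite{karim}. Here the asymmetry is created by the optimizer's own perturbation. Xu et al.\ \cite{xu} show, under a minimal-fluctuation ansatz, that SGD can select sharp minima of deep linear networks when the label noise is anisotropic, and selects the flattest ones when it is isotropic. Our sharpening occurs with isotropic label noise. The proofs use the standard ideas of contraction on average \cite{df} and averaging for stochastic approximation \cite{ky}.

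\section{Proof}\label{a:proof}
\subsection{Useful lemmas}\label{s:lem}
Fix $W\in\overline\Omega$. Replace $(\phi,\sigma,\theta)$ by $(\phi/\sqrt S,\sigma/\sqrt S,\theta\sqrt S)$, with $S=S(W)$ treated as a constant. This changes neither the iterates $W_t$ nor $\Sigma$, $\kappa$ and $S/\tau$. For estimates at a single point we therefore assume
\[
S=1,\qquad \|H\|\le A/k,\qquad \theta\le A .
\]
For a random $X$, the notation $X=O(a)$ means that $\|X\|_p:=(\E|X|^p)^{1/p}\le C_pa$ for each fixed $p$, once $k$ is large in terms of $(p,\mu,n,A)$. Such bounds multiply by H\"older's inequality. Only finitely many $p$ are used, and they determine $k_0$. We use one external fact: for polynomials of bounded degree in Gaussian variables, all finite $L^p$ norms are equivalent, with constants independent of the dimension \cite[Chapter 5]{janson}. Applied to $|X|^2$, it also covers vector-valued polynomials.

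Let $\omega(y)$ be the reciprocal of the smallest singular value of $y\in\R^{m\times n}$.

\begin{lemma}[Polar map]\label{l:polar}
Let $\Psi\in\{\nn,P\}$, let $y,y'$ have full column rank, and let $d$ be arbitrary. Then $D\Psi(y)$ is self-adjoint, and
\begin{gather*}
\|D\Psi(y)\|\le C\omega(y),\qquad \|D\Psi(y)-D\Psi(y')\|\le C(\omega(y)+\omega(y'))^2|y-y'|,\\
|\Psi(y+d)-\Psi(y)|\le C\omega(y)|d|,\qquad |\Psi(y+d)-\Psi(y)-D\Psi(y)d|\le C\omega(y)^2|d|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
The maps $\nn$ and $P$ are the gradients of the Frobenius and nuclear norms, which gives self-adjointness. Write $P(y)=\frac2\pi\int_0^\infty yE\,dt$ with $E=(y^\top y+t^2I)^{-1}$, and put $q=(\omega(y)^{-2}+t^2)^{-1/2}$. The spectral norms of $E$, $yE$ and $yEy^\top$ are at most $q^2$, $q$ and $1$. Since $DE[d]=-E\{y,d\}E$, differentiating any of these three gives a sum of products of the same three matrices, $d$, and their transposes, and multiplies the bound by at most $4q|d|$. Hence $\|D^jP(y)\|\le C\int_0^\infty q^{j+1}dt\le C\omega(y)^j$ for $j=1,2$. The same holds for $\nn$, which is the polar map of the vectorized matrix, because $1/|y|\le\omega(y)$.

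If $\omega(y)|d|\le1/2$, the last two claims follow from Taylor's theorem. Otherwise they follow from $|\Psi|\le\sqrt n$ and the first claim. The second claim follows from the same case distinction with $d=y'-y$.
\end{proof}

Call a centered Gaussian vector \emph{spread} if its covariance has trace $O(1)$ and operator norm $O(1/k)$. Examples are $\xi/\sqrt k$, $\sqrt k\,JG$, and $GE$ for a bounded $n\times n$ matrix $E$. Let $\mathcal T(e,X,X')=\langle e,D^2\phi[X,X']\rangle=\langle B(e,X),X'\rangle$.

\begin{lemma}[Gaussian estimates]\label{l:gauss}
\textup{(i)} $G^\top G=\Sigma+O(k^{-1/2})$, and $G^\top f=O(k^{-1/2}|f|)$ for deterministic $f$.

\textup{(ii)} $\omega(y+G)=O(1)$, uniformly over deterministic $y$.

\textup{(iii)} Inserting two jointly Gaussian spread vectors into $\mathcal T$ gives a vector that is $O(\kappa k^{-1/2})$. Inserting three such vectors, or two independent ones and a deterministic unit vector, gives $O(\kappa/k)$.
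\end{lemma}
\begin{proof}
(i) The entries of $G^\top G$ have variance at most $2\|H\|_F^2\le2A/k$. The entries of $G^\top f$ are centered, with variance at most $\|H\||f|^2$.

(ii) Let $X$ be obtained by projecting the columns of $G$ onto the orthogonal complement of the column space of $y$. Then $\omega(y+G)\le\omega(X)$. For a unit vector $a\in\R^n$, the covariance of $Xa$ has eigenvalues $\gamma_i\le A/k$, and $\sum_i\gamma_i\ge1/A-nA/k\ge1/(2A)$. Given $q\ge1$, put $\gamma=1/(4Aq)$ and suppose $A/k\le\gamma$. By concavity of the logarithm,
\[
\E e^{-t|Xa|^2}=\prod_i(1+2t\gamma_i)^{-1/2}\le(1+2t\gamma)^{-\sum_i\gamma_i/(2\gamma)}\le(1+2t\gamma)^{-q}.
\]
Integrating against $t^{q/2-1}dt$ bounds $\E|Xa|^{-q}$. With $da$ the uniform probability measure on the unit sphere,
\[
\omega(X)\le|X|^{n-1}\det(X^\top X)^{-1/2}=|X|^{n-1}\int|Xa|^{-n}\,da .
\]
The H\"older and Minkowski inequalities now give the claim.

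(iii) By \eqref{e:kappa}, fixing a unit vector in any one slot of $\mathcal T$ leaves a matrix of Frobenius norm at most $\kappa$. Hence $\|\mathcal T\|_F\le\kappa\sqrt k$. By duality, contracting any two slots against a matrix $E$ gives a vector of norm at most $\kappa\|E\|_F$. The cross-covariance of two spread vectors has Frobenius norm $O(k^{-1/2})$, so a double insertion has mean $O(\kappa k^{-1/2})$.

Write each spread vector as the image of a common standard Gaussian under a map of norm $O(k^{-1/2})$. The top Wiener chaos component of a $j$-fold insertion then has $L^2$ norm $O(k^{-j/2}\|\mathcal T\|_F)$. This proves the first claim. For a triple insertion, the third chaos component is $O(\kappa/k)$. By Wick's formula, the rest consists of three pairings of a spread vector with the mean of a double insertion, and each is $O(\kappa/k)$. In the last case the mean is zero, and the bound for $j=2$ applies to a matrix of Frobenius norm at most $\kappa$.
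\end{proof}

With $W$ frozen, the rescaled momentum is governed to leading order by
\begin{equation}\label{e:chain}
Y_t=\Phi(Y_{t-1})+J^*\xi_t,\qquad \Phi(y)=\mu y+\theta H\nn(y).
\end{equation}
Put $\bar\mu=(1+\mu)/2$. By Lemma~\ref{l:polar}, the number $\beta_t=\mu+C\omega(Y_t)/k$ bounds both $\|D\Phi(Y_t)\|$ and $|\Phi(Y_t+d)-\Phi(Y_t)|/|d|$ for every $d\ne0$.

\begin{lemma}[Frozen chain]\label{l:chain}
Equation \eqref{e:chain} has a stationary solution $(Y_t)_{t\in\mathbb Z}$ in which $Y_t$ is an odd function of $(\xi_s)_{s\le t}$. For this solution, $\|\prod_{t\in I}\omega(Y_t)\|_p\le C^{\#I}$ for every finite set $I$. If $|d_t|\le\beta_{t-1}|d_{t-1}|+|e_t|$ for $t\ge1$, then
\begin{equation}\label{e:contr}
\|d_t\|_p\le\bar\mu^{\,t}\|d_0\|_{2p}+\sum_{s=1}^t\bar\mu^{\,t-s}\|e_s\|_{2p}.
\end{equation}
\end{lemma}
\begin{proof}
Consider any adapted solution, at times after its start. Given the past, $Y_t$ is a shift of $J^*\xi_t$. Lemma~\ref{l:gauss}(ii) and successive conditioning give the product bound. They also give $\|\beta_s\cdots\beta_{t-1}\|_{2p}\le(\mu+C/k)^{t-s}\le\bar\mu^{\,t-s}$. Unrolling the inequality for $d_t$ and applying H\"older's inequality gives \eqref{e:contr}.

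By \eqref{e:contr}, the solutions started from $0$ at times $-N$ and $-N-1$ differ at time $t$ by $O(\bar\mu^{\,t+N})$. They therefore converge as $N\to\infty$ to a stationary process that is odd in the noise. By Fatou's lemma the limit is almost surely nonzero, so it satisfies \eqref{e:chain}.
\end{proof}

\subsection{The averaged vector field}\label{s:field}
Define
\[
h(\nu,\xi)=B(\xi,\nu)+\theta\,h^\circ(\nu),\qquad h^\circ(\nu)=B(J\nu,\nu)+\tfrac12J^*D^2\phi[\nu,\nu],
\]
and put $h_t=h(\nn(Y_{t-1}),\xi_t)$. For a stationary forcing $e=(e_t)$, let $V_t[e]$ be the stationary solution of $V_t=D\Phi(Y_{t-1})V_{t-1}+e_t$. Its defining series converges by Lemma~\ref{l:chain}. Regarding a fixed matrix $X$ as a constant forcing, set
\[
\K X=\E\bigl[DP(Y_0)V_0[X]\bigr],\qquad b=\E\bigl[DP(Y_0)V_0[h]\bigr].
\]
These definitions make sense without the normalization $S=1$, which leaves $b$ unchanged and multiplies $\K$ by a positive scalar.

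Both $\K$ and $b$ are Lipschitz in $(W,\theta)$, with constants depending on $\phi$. To see this, drive the chains for two parameter values by the same noise. Inequality \eqref{e:contr} shows that $Y_t$ is Lipschitz in $L^p$. By Lemma~\ref{l:polar}, so are $h_t$, $D\Phi(Y_t)$ and $DP(Y_t)$. A second application of \eqref{e:contr} gives the same for $V_t$.

\begin{lemma}[Response and drift]\label{l:drift}
Let $S=1$ and $\K_0X=\sqrt{(1+\mu)/(1-\mu)}\,X\Sigma^{-1/2}$. Then
\[
\|\K-\K_0\|=O(k^{-1/2}),\qquad b=a_\mu\bigl(\tau^{-1/2}F+Q\bigr)+O(\kappa k^{-3/2}),\qquad |F|+|Q|=O(\kappa/k).
\]
\end{lemma}
\begin{proof}
Put $R=(1-\mu^2)^{-1/2}$ and $\bar Y_t=\sum_{j\ge0}\mu^jJ^*\xi_{t-j}$, which has the law of $RG$. Unrolling \eqref{e:chain} gives $|Y_t-\bar Y_t|\le\theta\|H\|/(1-\mu)=O(1/k)$. Fix a deterministic $f$ with $|f|=1$. By Lemma~\ref{l:gauss}(i),
\[
Y_t^\top Y_t=R^2\Sigma+O(k^{-1/2}),\qquad Y_t^\top f=O(k^{-1/2}).
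\]
Let $g(X)=X^{-1/2}$. On the segment between $R^2\Sigma$ and $Y_t^\top Y_t$, the derivatives of $g$ are bounded by powers of $A+\omega(Y_t)=O(1)$. Taylor's theorem and $Dg(R^2\Sigma)=R^{-3}\D$ give
\begin{equation}\label{e:g}
\begin{aligned}
g(Y_t^\top Y_t)-g(R^2\Sigma)&=R^{-3}\,\D(\bar Y_t^\top\bar Y_t-R^2\Sigma)+O(1/k),\\
Dg(Y_t^\top Y_t)\{Y_t,f\}&=R^{-3}\,\D\{\bar Y_t,f\}+O(1/k).
\end{aligned}
\end{equation}
Both quantities are $O(k^{-1/2})$. Hence, with $\bar f=f\Sigma^{-1/2}/R$,
\begin{equation}\label{e:DP}
DP(Y_t)f=f\,g(Y_t^\top Y_t)+Y_t\,Dg(Y_t^\top Y_t)\{Y_t,f\}=\bar f+O(k^{-1/2}).
\end{equation}
In the same way, $D\nn(Y_t)X=X/R+O(k^{-1/2}|X|)$ for deterministic $X$.

\paragraph{Removing the feedback.}
Let $f_j=D\Phi(Y_0)^*\cdots D\Phi(Y_{j-1})^*DP(Y_j)f$. By stationarity,
\[
\langle f,\K X\rangle=\sum_{j\ge0}\E\langle f_j,X\rangle,\qquad \langle f,b\rangle=\sum_{j\ge0}\E\langle f_j,h_0\rangle .
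\]
Expand the product using $D\Phi(Y_l)^*=\mu I+\theta D\nn(Y_l)H$. By Lemma~\ref{l:chain}, the terms containing at least two factors $H$ sum to $O(j^2(\mu+C/k)^{j-2}k^{-2})$. In the terms containing one factor, apply \eqref{e:DP} and the estimate for $D\nn$. For large $k$ this gives
\begin{equation}\label{e:fj}
f_j=\mu^jDP(Y_j)f+\theta j\mu^{j-1}H\bar f/R+O(\bar\mu^{\,j}k^{-3/2}).
\end{equation}
In particular $f_j=\mu^j\bar f+O(\bar\mu^{\,j}k^{-1/2})$. Since $\sum_j\mu^j\bar f=\K_0f$, the estimate for $\K$ follows.

\paragraph{The curvature component.}
Realize $G$ as $\bar Y_{-1}/R$ and $\xi'$ as $\xi_0$. Then $\nu:=\nn(Y_{-1})=\chi G+e$, where the scalar $\chi=R/|Y_{-1}|$ is $1+O(k^{-1/2})$ and $e=O(1/k)$. All of $G,\chi,e$ are independent of $\xi_0$.

By Lemma~\ref{l:gauss}(iii) and $\|J\|=O(k^{-1/2})$, we have $h^\circ(G)=O(\kappa/k)$. The quadratic map $h^\circ$ has norm $O(\kappa k^{-1/2})$, so
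\[
h^\circ(\nu)=\chi^2h^\circ(G)+O(\kappa k^{-3/2})=h^\circ(G)+O(\kappa k^{-3/2}).
\]
Writing $\partial_X$ for the derivative in direction $X$, we also have
\begin{equation}\label{e:frob}
\E\langle X,B(JG,G)\rangle=\tr\bigl(JJ^*(\partial_XJ)J^*\bigr)=\tfrac14\partial_X\|H\|_F^2 .
\end{equation}
Thus $F=\E[h^\circ(G)]\Sigma^{-1/2}=O(\kappa/k)$, and
\begin{equation}\label{e:curv}
\theta\sum_j\E\langle f_j,h^\circ(\nu)\rangle=\frac{\theta}{(1-\mu)R}\langle f,F\rangle+O(\kappa k^{-3/2}).
\end{equation}
By \eqref{e:tau}, the coefficient $\theta/((1-\mu)R)$ equals $a_\mu\tau^{-1/2}$.

\paragraph{The noise component.}
Let $N_0=B(\xi_0,\nu)$ and $N_1=B(\xi_0,G)$. Conditioning on the past and using \eqref{e:kappa} shows that both have mean zero, that both are $O(\kappa)$, and that $N_0=\chi N_1+O(\kappa/k)$. The entries of $f^\top N_1$ and $\bar Y_j^\top N_1$ have the forms $\mathcal T(\xi_0,G,fE)$ and $\mathcal T(\xi_0,G,\bar Y_jE)$, where $E$ is a matrix unit. By Lemma~\ref{l:gauss}(iii) they are $O(\kappa k^{-1/2})$. Therefore
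\begin{equation}\label{e:N}
f^\top N_0=f^\top N_1+O(\kappa/k),\qquad Y_j^\top N_0=\bar Y_j^\top N_1+O(\kappa/k).
\end{equation}
The middle term of \eqref{e:fj} is deterministic, so
\[
\E\langle f_j,N_0\rangle=\mu^j\,\E\langle DP(Y_j)f,N_0\rangle+O(\bar\mu^{\,j}\kappa k^{-3/2}).
\]
Using \eqref{e:DP} and $\E N_0=0$, and then \eqref{e:g}, \eqref{e:N} and $\E N_1=0$, we obtain
\begin{align*}
\E\langle DP(Y_j)f,N_0\rangle
&=\E\bigl\langle g(Y_j^\top Y_j)-g(R^2\Sigma),f^\top N_0\bigr\rangle+\E\bigl\langle Dg(Y_j^\top Y_j)\{Y_j,f\},Y_j^\top N_0\bigr\rangle\\
&=R^{-3}\,\E\bigl\langle f\,\D(\bar Y_j^\top\bar Y_j)+\bar Y_j\,\D\{\bar Y_j,f\},\,N_1\bigr\rangle+O(\kappa k^{-3/2}).
\end{align*}
The same bounds show that the last expectation is $O(\kappa/k)$.

Now $\bar Y_j=\mu^{j+1}RG+\mu^jG'+X_j$, where $X_j$ is independent of $(G,\xi_0)$. The matrix $N_1$ is odd in $G$ and odd in $\xi_0$, and it is paired with a quadratic function of $\bar Y_j$. Only the terms bilinear in $(G,G')$ survive. By \eqref{e:Q}, the last expectation therefore equals $\mu^{2j+1}R\,\langle f,Q\rangle$. The case $j=0$ gives $|Q|=O(\kappa/k)$. Summing over $j$,
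\[
\sum_j\E\langle f_j,N_0\rangle=\frac{\mu(1-\mu^2)}{1-\mu^3}\langle f,Q\rangle+O(\kappa k^{-3/2})=a_\mu\langle f,Q\rangle+O(\kappa k^{-3/2}).
\]
Add \eqref{e:curv} and take the supremum over unit $f$.
\end{proof}

Since $\K_0\succeq I$, Lemma~\ref{l:drift} gives $\langle X,\K X\rangle\ge|X|^2/2$ when $S=1$ and $k\ge k_0$. Hence $J\K J^*$ is invertible, and
\begin{equation}\label{e:v}
v=-b+\K J^*(J\K J^*)^{-1}Jb
\end{equation}
is a Lipschitz vector field. It is the unique $v\in\ker J$ with $v+b\in\K J^*\R^k$.

Let $\Pi$ be the orthogonal projection onto $\ker J$. An equivalent formula is $v=-(\Pi\K^{-1}|_{\ker J})^{-1}\Pi\K^{-1}b$. Both inverses here have norm $O(1)$, and replacing $\K$ by $\K_0$ gives $-\Pi_\Sigma b$. Consequently
\begin{equation}\label{e:proj}
v=-\Pi_\Sigma b+O(k^{-1/2}|b|).
\end{equation}
The matrices $F$ and $Q$ are homogeneous of degree four in $\phi$. So Lemma~\ref{l:drift} and \eqref{e:proj} give the formula of Theorem~\ref{t:flow} for general $S$. It remains to show that the iterates follow $v$.

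\subsection{Proof of Theorem~\ref{t:flow}}\label{s:avg}
In this subsection we drop the normalization. Constants may depend on $\phi$, $\Omega$, $k$, $\theta$ and $T$, but not on $\rho$, $\sigma$ or $\eta$, and $\rho$ is small. The objects of Appendix~\ref{s:field} are evaluated with $\rho/\sigma$ in place of $\theta$; they converge uniformly as $\rho/\sigma\to\theta$. Let $\mathcal F_t$ be the history up to step $t$, and put
\[
Z_t=\frac{M_t}{(1-\mu)\sigma},\qquad z_t=1+|Z_t|,\qquad u_t=\frac{\phi(W_t)}\sigma,\qquad \epsilon=\frac\eta\sigma,\qquad N=\lceil\log^2\rho\rceil .
\]
Then $\eta\le\epsilon\le C\rho^3$, $N\epsilon\le\rho^2$ and $\bar\mu^N\le\rho^2$. With $X_t=W_{t-1}+\rho\,\nn(Z_{t-1})$, the method reads
\begin{equation}\label{e:Z}
Z_t=\mu Z_{t-1}+J(X_t)^*\bigl(\phi(X_t)/\sigma+\xi_t\bigr),\qquad O_t=P(Z_t).
\end{equation}

\begin{lemma}[Mean update]\label{l:mean}
If $W_t\in\Omega$ and $|u_t|\le1$, then, with $\K,J,b$ evaluated at $W_t$,
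\[
\bigl|\E[O_{t+N}\mid\mathcal F_t]-\K J^*u_t-\rho b\bigr|\le C\bigl(|u_t|^2+\rho^2z_t^2\bigr).
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_t$, relabel $t$ as $0$, and put $a=|u_0|+\rho$. For $j\le N$ we have $|W_j-W_0|\le\sqrt nN\eta\le C\sigma\rho^2$. Taylor expansion of \eqref{e:Z} at $W_0$ gives
\[
Z_j=\Phi(Z_{j-1})+J^*\xi_j+J^*u_0+\rho\,h(\nn(Z_{j-1}),\xi_j)+e_j,\qquad |e_j|\le Ca^2(1+|\xi_j|).
\]
Let $Y$ be the stationary chain at $W_0$, driven by the same $\xi_j$ for $j\ge1$ and by independent noise for $j\le0$. By \eqref{e:contr}, the difference $d_j=Z_j-Y_j$ is $O(a+\bar\mu^{\,j}z_0)$.

Let $V_j=V_j[J^*u_0+\rho h]$ and $d_j'=d_j-V_j$. By Lemma~\ref{l:polar},
\[
|d'_j-D\Phi(Y_{j-1})d'_{j-1}|\le C\omega(Y_{j-1})^2|d_{j-1}|^2+C\rho\,\omega(Y_{j-1})|d_{j-1}|(1+|\xi_j|)+|e_j| .
\]
The right side is $O(a^2+\bar\mu^{\,2j}z_0^2)$, and $d_0'=O(z_0)$. So \eqref{e:contr} gives $d'_N=O(a^2+\bar\mu^Nz_0^2)$. One more application of Lemma~\ref{l:polar} yields
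\[
P(Z_N)=P(Y_N)+DP(Y_N)V_N+O(a^2+\rho^2z_0^2).
\]
The first term has mean zero because $Y_N$ is odd in the noise. The second has mean $\K J^*u_0+\rho b$.
\end{proof}

Let $L=\lfloor T/(\eta\rho)\rfloor$. For a small constant $\delta\in(0,1]$, let $\zeta$ be the first time $t$ at which $W_t\notin\Omega$, $|u_t|>\delta$, or $t=L$. Before $\zeta$, equation \eqref{e:Z} gives $|Z_t|\le\mu|Z_{t-1}|+C(1+|\xi_t|)$. Hence $\E[z_t^8\mathbf 1_{t<\zeta}]\le C$.

\paragraph{Bounding the residual.}
Let $t<\zeta$. We have $|u_{t+j}-u_t|\le C\rho^2$ for $j\le N$, and $u_{t+N}-u_{t+N-1}=-\epsilon J(W_t)O_{t+N}+O(\epsilon\rho^2)$ pathwise. Therefore
\[
|u_{t+N}|^4-|u_{t+N-1}|^4\le-4\epsilon|u_t|^2\langle J^*u_t,O_{t+N}\rangle+C\epsilon\rho^2(|u_t|+\rho)^2 .
\]
By coercivity of $\K$, surjectivity of $J$ and compactness, $\langle J^*u,\K J^*u\rangle\ge c|u|^2$ on $\overline\Omega$ for some $c>0$. By Lemma~\ref{l:mean}, the conditional mean of the right side is at most
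\[
\epsilon\bigl(-4c|u_t|^4+C|u_t|^5+C\rho z_t^2|u_t|^3+C\rho^2(|u_t|+\rho)^2\bigr)\le\epsilon\bigl(-c|u_t|^4+C\rho^4z_t^8\bigr).
\]
The last step uses Young's inequality and fixes $\delta$. Sum over $t<\zeta$. Since $u_0=0$ and $1\le\epsilon L\le C\rho^{-2}$, we obtain
\begin{equation}\label{e:res}
\E|u_\zeta|^4\le C\rho^2,\qquad \frac1L\,\E\sum_{t<\zeta}|U_t|^4\le C,\qquad\text{where }U_t=u_t/\rho .
\end{equation}

\paragraph{Summing the updates.}
Along each residue class of $t$ modulo $N$, the variables $\mathbf 1_{t<\zeta}(O_{t+N}-\E[O_{t+N}\mid\mathcal F_t])$ are bounded martingale differences. By Doob's inequality, $\eta$ times their largest partial sum over all $t$ has mean at most $C\eta\sqrt{NL}\to0$. By \eqref{e:res}, the remainders in Lemma~\ref{l:mean} contribute at most $C\eta L\rho^2\to0$ in mean. Shifting the time index by $N-1$ costs at most $CN\eta$. Hence
\[
\mathcal R:=\max_{j\le\zeta}\Bigl|W_j-W_0+\eta\rho\sum_{t<j}\bigl((\K J^*)(W_t)U_t+b(W_t)\bigr)\Bigr|\to0\quad\text{in probability}.
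\]

\paragraph{Identifying the limit.}
Consider any sequence of realizations along which $\rho\to0$, $\mathcal R\to0$, $|u_\zeta|\le\delta$, and $L^{-1}\sum_{t<\zeta}|U_t|^4$ is bounded. By H\"older's inequality, the paths $s\mapsto W_{\lfloor s/(\eta\rho)\rfloor\wedge\zeta}$ are asymptotically equicontinuous. Along a subsequence, they converge uniformly to some $\tilde w$, the times $\eta\rho\zeta$ converge to some $s_*$, and the step functions built from $U_t\mathbf 1_{t<\zeta}$ converge weakly in $L^4$ to some $U$. Thus $\tilde w$ is absolutely continuous, with $\dot{\tilde w}=-\K J^*U-b$ almost everywhere on $[0,s_*]$.

Since $\phi(W_t)=\sigma\rho U_t$, we have $\phi(\tilde w)=0$, and so $J\dot{\tilde w}=0$. By the characterization of \eqref{e:v}, $\dot{\tilde w}=v(\tilde w)$. Because $v$ is Lipschitz, $\tilde w=w$ on $[0,s_*]$. As $w(s_*)$ lies in the open set $\Omega$, eventually $W_\zeta\in\Omega$, which forces $\zeta=L$. Every such sequence of paths therefore converges uniformly to $w$ on $[0,T]$.

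By \eqref{e:res}, the event $|u_\zeta|\le\delta$ has probability tending to one, and $L^{-1}\sum_{t<\zeta}|U_t|^4$ is bounded in probability. Together with $\mathcal R\to0$, this gives the convergence required by Definition~\ref{d:slow}. \qed

\subsection{Proofs of Theorems~\ref{t:sign} and~\ref{t:set}}
\begin{proof}[Proof of Theorem~\ref{t:sign}]
Normalize $S=1$. The columns $G_c$ of $G$ are independent and centered, so $\Sigma=\operatorname{diag}(S_c)$. Hence $\D$ multiplies each entry of its argument by a constant, and the diagonal constants are $-\frac12S_c^{-3/2}$. The space $\ker J$ is a product over the columns, so $\Pi_\Sigma=\Pi$.

Let $f\in\ker J$ be supported in column $c$. Then $f\Sigma^{-1/2}\in\ker J$, so the second term of \eqref{e:F} drops out and
\[
\langle f,F\rangle=\tfrac14S_c^{-1/2}\,\partial_f\|H_c\|_F^2 .
\]
Column $d$ of $B(\xi',G)$ is bilinear in $(\xi'_d,G_d)$, where $\xi_d'$ is the block of noise belonging to $\phi_d$. By independence and symmetry, in column $d$ of the first argument of \eqref{e:Q} only the terms bilinear in $(G_d,G'_d)$ contribute. For the second and third summands, these terms carry a factor $\langle G'_d,f_d\rangle$ or $\langle G_d,f_d\rangle$, which is zero because $Jf=0$. For the first summand, they occur only when $d=c$. By \eqref{e:frob},
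\[
\langle f,Q\rangle=-S_c^{-3/2}\,\E\bigl[\langle G_c,G'_c\rangle\langle f,B(\xi',G)\rangle\bigr]
=-S_c^{-3/2}\,\E\langle f,B(JG,G)\rangle=-\tfrac14S_c^{-3/2}\,\partial_f\|H_c\|_F^2 .
\]
Substituting into Theorem~\ref{t:flow} and undoing the normalization gives \eqref{e:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:set}]
Let $\gamma_c=a_\mu\langle\nabla_\Gamma S_c,\nabla_\Gamma\|H_c\|_F^2\rangle/(4\sqrt S\,S_c^{3/2})$. By \eqref{e:align} and $S_c\le S$, we have $\gamma_c\ge a_\mu\alpha\kappa|\nabla_\Gamma S_c|/(4k)$. By compactness, $\gamma_c\ge\gamma$ on $\mathcal K$ for some $\gamma>0$. For a suitable $C_1$, equation \eqref{e:sign} shows that along the flow in $\mathcal K$,
\[
\dot S_c=\gamma_c\Bigl(1-\frac{S_c}{\sqrt{\tau S}}+e_c\Bigr),\qquad|e_c|\le\varepsilon .
\]
If $S_c$ is the largest of the $n$ traces, then $S\le nS_c$, so $S_c/\sqrt{\tau S}\ge\sqrt{S_c/(n\tau)}$. Hence $\dot S_c\le-\gamma\varepsilon$ whenever a largest trace is at least $(1+2\varepsilon)^2n\tau$. In the same way, $\dot S_c\ge\gamma\varepsilon$ whenever a smallest trace is at most $(1-2\varepsilon)^2n\tau$.

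Since $\varepsilon\le1/8$, both levels lie strictly between $s_-$ and $s_+$. The flow therefore never leaves $\mathcal K$. After time $T_0=s_+/(\gamma\varepsilon)$, all traces lie between the two levels and remain there. Theorem~\ref{t:flow} transfers this to the iterates.
\end{proof}

\subsection{Proof of Theorem~\ref{t:musam}}
Normalize $S=1$ for the pointwise estimates. For \Ms{}, the frozen chain is
\[
Y_t=\mu Y_{t-1}+J^*\hat\xi_t,\qquad \hat\xi_t=\xi_t+\theta J\nu_t,\qquad \nu_t=\nn(J^*\xi_t).
\]
Its stationary solution is odd in the noise, and again $|Y_t-\bar Y_t|=O(1/k)$.

\paragraph{Negative moments.}
Away from zero, $\xi\mapsto\hat\xi$ is the gradient of the strongly convex function $\frac12|\xi|^2+\theta|J^*\xi|$. It is therefore injective, with Jacobian determinant at least one. So the density of $\hat\xi$ relative to $N(0,I_k)$ is at most
\[
\exp\bigl(\tfrac12|\hat\xi|^2-\tfrac12|\xi|^2\bigr)=\exp\bigl(\theta|J^*\xi|+\tfrac12\theta^2|J\nu|^2\bigr)\le C\exp\bigl(\theta|J^*\hat\xi|\bigr).
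\]
The last function has norm $O(1)$ in $L^2$ of the Gaussian measure. By Cauchy--Schwarz and Lemma~\ref{l:gauss}(ii), $\omega(Y_t)=O(1)$. Hence \eqref{e:DP} holds for this chain.

\paragraph{The mean update.}
In the setting of Lemma~\ref{l:mean}, Lemmas~\ref{l:polar} and~\ref{l:gauss}(ii) show that the perturbation direction at step $j$ is $\nu_j+D\nn(J^*\xi_j)J^*u_0+O(a^2)$. Thus $d_j=Z_j-Y_j$ satisfies
\[
d_j=\mu d_{j-1}+\bigl(I+\theta HD\nn(J^*\xi_j)\bigr)J^*u_0+\rho\,h(\nu_j,\xi_j)+O(a^2).
\]
Unrolling this linear recursion and expanding $P$ at $Y_N$ proves Lemma~\ref{l:mean} for \Ms{}, with
\[
\K=\sum_{j\ge0}\mu^j\,\E\bigl[DP(Y_j)\bigl(I+\theta HD\nn(J^*\xi_0)\bigr)\bigr],\qquad b=\sum_{j\ge0}\mu^j\,\E\bigl[DP(Y_j)h(\nu_0,\xi_0)\bigr].
\]
Both are Lipschitz in $(W,\theta)$ by Lemma~\ref{l:polar}, and $\|\K-\K_0\|=O(k^{-1/2})$ by \eqref{e:DP}. The rest of Appendix~\ref{s:avg} uses only these properties, Lemma~\ref{l:mean} and the moment bound on $Z_t$, which holds for any perturbation of norm at most $\rho$. So \eqref{e:v} is the slow flow.

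\paragraph{The drift.}
By Lemma~\ref{l:gauss}(iii), $B(\xi_0,J^*\xi_0)=O(\kappa)$, and its mean is $\frac12\nabla S$. Also $|J^*\xi_0|^{-1}=1+O(k^{-1/2})$ and $h^\circ(\nu_0)=O(\kappa k^{-1/2})$. With \eqref{e:DP}, this gives $b=\frac12\K_0\nabla S+O(\kappa k^{-1/2})$ and $|b|=O(\kappa)$. Equation \eqref{e:proj} and rescaling give the stated formula. For a separable model, $\Pi_\Sigma=\Pi$ and $\Sigma=\operatorname{diag}(S_c/S)$, which gives the formula for the columns. \qed

\end{document}
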